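# The Exponent $nw$ for Training Two-Layer ReLU Networks Is Asymptotically Optimal under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Basu, Mianjy and Mukherjee showed that a ReLU network with $n$ inputs and one hidden layer of width $w$ can be trained to global optimality on $D$ data points in time $D^{nw+O(1)}$, for fixed $n$ and $w$. We show that the leading constant in this exponent is optimal under the Strong Exponential Time Hypothesis (SETH). For every $\epsilon>0$, and all fixed $n\ge5$ and $w\ge1$ with $nw$ large enough, no algorithm runs in time $D^{(1-\epsilon)(n-4)w}$. This holds for the squared loss, and for every loss $|y-y'|^q$ with $q\ge1$. For the squared loss, the best exponent is therefore $(1+o(1))nw$ as $n\to\infty$, uniformly in the width. Our reduction encodes a formula in one linear system whose coefficients are chosen from lists, and it spends a single weight of the network on each list.

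## 1 Introduction

Neural networks with rectified linear units (ReLUs) are usually trained by local search, with no guarantee of finding the best fit. Finding the best fit is NP-hard even for a single ReLU (Manurangsi & Reichman, 2018; Goel et al., 2021). On the positive side, Arora et al. (2018, Theorem 4.1) gave an exact algorithm for one hidden layer with running time $O(2^wD^{nw}\,\mathrm{poly}(D,n,w))$. For each of the $w$ hidden nodes it tries the roughly $D^n$ ways in which a hyperplane can split the data, and for each combination it solves a convex program. They asked how far this running time can be improved, in particular when the input dimension is fixed.

Later work showed that exponential dependence on $n$ and on $w$ cannot be removed altogether (Froese et al., 2022; Froese & Hertrich, 2023). Those results leave room for large savings, and there is a reason to look for them. The output of the network is a sum over its hidden nodes, and searches over sums can often be done in the square root of the obvious time by meeting in the middle.

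In this paper we show that, under SETH, the exponent $nw$ cannot be replaced by $nw/2$, or by $0.99\,nw$, at any width. Section 2 states the result. Sections 3 and 4 describe the two halves of the reduction, and the appendices contain the full proofs.

### 1.1 Notation and Definitions

We write $\sigma(z)=\max\{0,z\}$ and $[m]=\{1,\dots,m\}$. The bit length of a rational number is the total length of its numerator and denominator.

**Definition 1 (Training).** A 2-layer ReLU network of width $w$ computes
$$f(x)=\sum_{i=1}^w s_i\,\sigma(a_i\cdot x+b_i),\qquad a_i\in\mathbb R^n,\quad b_i\in\mathbb R,\quad s_i\in\{-1,1\}.$$
By homogeneity of $\sigma$, arbitrary real output weights give the same class. For fixed real $q\ge1$, the *training problem* takes points $(x_j,y_j)\in\mathbb Q^n\times\mathbb Q$, $j\in[D]$, and a rational $\tau$. It asks whether some such $f$ has $\sum_j|f(x_j)-y_j|^q\le\tau$.

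**Definition 2 (Exponent).** We let $e_q(n,w)$ be the infimum of those $e$ for which the training problem, with $n,w,q$ fixed, can be decided in time $O(D^e\,\mathrm{poly}(\beta))$. Here $\beta$ is the largest bit length of a number in the input.

**Definition 3 (SETH; Impagliazzo & Paturi, 2001).** For every $\epsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\epsilon)N})$.

## 2 The exponent of training 2-layer ReLU networks

**Theorem 2.1.** *Assume SETH. For every $\epsilon>0$ there is a constant $C$ such that, for all $q\ge1$, $n\ge5$ and $w\ge1$ with $nw\ge C$,*
$$e_q(n,w)\ \ge\ (1-\epsilon)(n-4)w .$$
*The bound holds already for inputs whose numbers have $O(\log D)$ bits.*

**Proof Sketch:** Split the $N$ variables of a formula into $K\approx(n-4)w$ parts, and turn the assignments to each part into a list of about $2^{N/K}$ integers. Proposition 3.2 expresses satisfiability through a linear system that depends on one element from each list. Propositions 4.1 and 4.2 turn that system into training data with $D=O(2^{N/K})$ points. Training in time $D^{(1-\epsilon)K}$ would then contradict SETH. The details are in Appendix C.

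For $q\in\{1,2\}$, the convex programs of Arora et al. are linear or quadratic programs and can be solved exactly in polynomial time. Hence $e_q(n,w)\le nw+O(1)$, with an absolute constant. The two bounds together give the following.

**Corollary 2.2.** *Assume SETH, and let $q\in\{1,2\}$. Then $e_q(n,w)/(nw)\to1$ as $n\to\infty$, uniformly in $w\ge1$. In particular, for no width $w$, no $\epsilon>0$ and no function $\phi$ can the training problem be solved for all $n$ in time $\phi(n)\,D^{(1-\epsilon)nw}\,\mathrm{poly}(D,\beta)$.*

In fixed dimension we obtain the cost of a hidden node, up to an additive $4$ in the exponent.

**Corollary 2.3.** *Assume SETH, and let $q\in\{1,2\}$. For every $n\ge5$,*
$$n-4\ \le\ \liminf_{w\to\infty}\frac{e_q(n,w)}{w}\ \le\ \limsup_{w\to\infty}\frac{e_q(n,w)}{w}\ \le\ n .$$

**Comparison to earlier lower bounds.** These statements strengthen the results of Froese et al. (2022) and Froese & Hertrich (2023) in three respects.

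(i) Under the Exponential Time Hypothesis, Froese et al. exclude time $\phi(n)D^{o(n)}$ for one ReLU. Froese and Hertrich exclude it for four ReLUs with zero error. Neither result determines the constant in the exponent. Under the stronger assumption SETH, we show that for the general training problem this constant is $1$.

(ii) The exponents in those bounds do not grow with $w$. Ours matches the product $nw$ at every width.

(iii) Froese and Hertrich prove NP-hardness for $n=2$ when $w$ is part of the input, which rules out polynomial dependence on $w$. For $n\ge5$, Corollary 2.3 says that each hidden node costs, on average, a factor between $D^{n-4}$ and $D^n$.

A recent preprint (arXiv:2612.42320) studies conditional bounds on the exponent for constant-size networks, including single ReLUs and chains of ReLUs. We know of no earlier bound that matches the leading term $nw$ for a layer of several nodes.

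## 3 From satisfiability to linear systems with listed coefficients

A tight reduction can afford only about one weight for each list, and only about as many data points as a list has elements. In particular, it cannot tabulate the compatible pairs from two lists. We therefore test all the clauses at once by arithmetic. The proofs for this section are in Appendix A.

### 3.1 Testing many clauses with one integer

Consider an array $x=(x_{h,s})$ of strings in $\{0,1\}^m$, with rows $h\in[J']$ and columns $s\in[j]$. Call it *clean* if in no row do all $j$ strings have a $1$ in a common position. In our application a row describes $m$ clauses and a $1$ marks a false literal, so clean means that all these clauses are satisfied.

**Lemma 3.1.** *For every $k$ there is an integer $C_k$ with the following property. For all $J\ge2$ and $m\ge1$ there is a map $\psi:\{0,1\}^m\to\mathbb Z$ with $|\psi|\le J^{C_km}$ such that, among arrays of any given shape $J'\times j$ with $J'\le J$ and $j\le k$, the integer*
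$$\Psi(x)=\sum_{h=1}^{J'}\prod_{s=1}^j\psi(x_{h,s})$$
*determines whether $x$ is clean.*

Thus $O_k(m\log J)$ bits suffice to test $Jm$ clauses, which is a saving when $J$ is a large constant.

Encodings of this kind are due to Williams (2018), who used Chinese remaindering, and to Chen (2020), who applied it recursively. In their versions the saving requires $J$ to grow slowly with $m$. We recall the idea of removing this growth with class field towers from Saha, Xu & Ye (2026), and claim no credit for it. We prove the version that we need in full.

### 3.2 The feedback problem

**Definition 4.** A *feedback instance* with $J$ colors and $K$ lists consists of nonempty finite sets $L_1,\dots,L_K\subset\mathbb Z$, a color $g(a)\in[J]$ for each $a\in[K]$, a matrix $M\in\mathbb Q^{J\times J}$, a vector $\kappa\in\mathbb Q^J$ and an integer $Z$. It is *solvable* if there are $v_a\in L_a$ and $\lambda,U\in\mathbb R^J$ with
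$$U_g=\lambda_g\sum_{a:\,g(a)=g}v_a\quad(g\in[J]),\qquad \lambda=\mathbf 1+MU,\qquad Z\le\kappa\cdot U\le Z+\tfrac12 .\tag{3.1}$$

Each $v_a$ occurs only once in (3.1), which will allow one weight to represent it. Products of different $v_a$ arise because $U$ is fed back into $\lambda$.

**Proposition 3.2.** *For all positive integers $k,c$ and every $\eta>0$ there is a $J$ such that the following holds for every fixed $K_0\ge1$. Let a $k$-CNF formula have $N$ variables, each occurring in at most $c$ clauses. In time $2^{(\eta+1/K_0+o(1))N}$ one can construct $O(2^{\eta N})$ feedback instances, at least one of which is solvable if and only if the formula is satisfiable. Each instance has $J$ colors, at most $K_0+J$ lists of size at most $2^{\lceil N/K_0\rceil}$, and numbers of $O(N)$ bits.*

**Proof Sketch:** For small $M$, the number $\kappa\cdot U$ is a series over walks on the colors. We distribute the clauses among many primes. Modulo each prime, a scaled copy of $M$ is the adjacency matrix of a union of disjoint paths, and one term of the series becomes an integer $\Psi(x)$ from Lemma 3.1. The integer part of $\kappa\cdot U$ then determines whether the formula is satisfied. It has at most $\eta N+O(1)$ bits, so we can try all its possible values.

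## 4 From linear systems to training data

We next spread a feedback instance over the weights of $w$ hidden nodes, and enforce it with data. The proofs for this section are in Appendix B.

### 4.1 Distributing the unknowns

**Definition 5.** A *$(p,w)$-system* has unknowns $\theta_1,\dots,\theta_w\in\mathbb R^p$ and rational constraints of three kinds:

- *list constraints* $\alpha(\theta_i)\in\alpha'(\theta_i)\cdot L$, with $\alpha,\alpha'$ affine and $L$ finite and nonempty;
- *inequalities* $\alpha(\theta_i)\le0$, with $\alpha$ affine;
- *interval equations* $\xi\cdot\sum_{i\in I}\theta_i=y$, with $I\subseteq[w]$ a nonempty interval.

Their *violations* are, respectively, $\operatorname{dist}(\alpha(\theta_i),\alpha'(\theta_i)L)$, $\sigma(\alpha(\theta_i))$ and $|\xi\cdot\sum_{i\in I}\theta_i-y|$.

An interval equation applies the same $\xi$ to all its vectors, because all hidden nodes read the same input.

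**Proposition 4.1.** *For every $J$ there is a $w_J$ such that a feedback instance with $J$ colors and $K\ge1$ lists can be rewritten as an equivalent $(p,w)$-system with the same lists, provided that either*

(a) *$K\le(p-3J)w$, or*

(b) *$p\ge2$ and $K\le(p-1)(w-w_J)$.*

*The number of constraints is bounded in terms of $p,w,J$, and bit lengths grow by at most a constant factor.*

### 4.2 Enforcing the constraints

**Proposition 4.2.** *Fix $p,w,q$ and a bound on the number of constraints. Given a $(p,w)$-system with lists of size at most $E_0$ and numbers of at most $\beta$ bits, one can construct a training instance with $n=p+3$ and width $w$ whose answer is yes if and only if the system is solvable. It has $D=\Theta(E_0)$ points and numbers of $O(\beta+\log E_0)$ bits, and is computed in time $E_0\,\mathrm{poly}(\beta+\log E_0)$.*

**Proof Sketch:** Read three of the input coordinates as the coefficients of a quadratic polynomial $\gamma$, and call the others $\xi$. A constant number of distant points force node $i$ to be very close to $\sigma(\gamma(i)+\xi\cdot\theta_i+b_i)$. Further points penalize $|b_i|$. By choosing $\gamma$ we can then switch off every node but one, or make the nodes of an interval linear and switch off the rest.

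Points of the second kind impose the interval equations. Points of the first kind, with small $\xi$ and labels $\pm1$, add to the loss any signed sum of ReLUs of $\theta_i$, up to second-order terms. The violation of a list constraint is such a sum, since it is a difference of the support functions of two planar zonotopes.

The use of the loss of one ReLU to make many independent discrete choices goes back to Froese et al. (2022). Here each choice also multiplies a real unknown by the chosen list element.

## 5 Discussion

Under SETH, the enumeration of Arora et al. is optimal up to a factor $1+o(1)$ in the exponent as the dimension grows. We do not determine the lower-order terms. Theorem 2.1 says nothing for $n\le4$, and its constant $C$ is not explicit because it depends on the $k$ supplied by SETH. Three of the four lost dimensions switch the nodes on and off, and the fourth carries the multiplier $\lambda_g$. It would be interesting to know whether $e_2(n,w)/w\to n$ for every fixed $n\ge2$.

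Our instances have positive optimal loss, and the gap between yes and no instances is small. The theorem therefore does not cover fitting with zero error, or approximate training. The hinge loss is not covered either.

## References

R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018. arXiv:1611.01491.

W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.

E. Bayer-Fluckiger. Upper bounds for Euclidean minima of algebraic number fields. *J. Number Theory* 121, 2006.

C. Calabro, R. Impagliazzo and R. Paturi. A duality between clause width and clause density for SAT. *CCC*, 2006.

L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing* 16, 2020.

V. Froese and C. Hertrich. Training neural networks is NP-hard in fixed dimension. *NeurIPS*, 2023. arXiv:2303.17045.

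V. Froese, C. Hertrich and R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. *JAIR* 74, 2022. arXiv:2105.08675.

S. Goel, A. Klivans, P. Manurangsi and D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021. arXiv:2011.13550.

E. S. Golod and I. R. Shafarevich. On the class field tower. *Izv. Akad. Nauk SSSR Ser. Mat.* 28, 1964.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *JCSS* 62, 2001.

R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.

P. Manurangsi and D. Reichman. The computational complexity of training ReLU(s). arXiv:1810.04207, 2018.

B. Saha, Y. Xu and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint, 2026. (Cited from memory, for attribution only.)

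M. A. Tsfasman and S. G. Vlăduţ. Infinite global fields and the generalized Brauer–Siegel theorem. *Moscow Math. J.* 2, 2002.

R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. *SODA*, 2018.

*The complexity of exactly training constant-size ReLU networks.* Preprint, arXiv:2612.42320.

## A Encoding formulas

**Proof of Lemma 3.1.** Take a field from Lemma D.1 of degree $d$ with $m\le d\le2m$. Let $\mathcal O$ be its ring of integers and $\iota_1,\dots,\iota_d$ its real embeddings. Let $P$ be the power of two with $J<P\le2J$. Since $2$ splits completely, there is a ring isomorphism
$$\mathcal O/P\mathcal O\cong(\mathbb Z/P\mathbb Z)^d .$$
Pad each $x\in\{0,1\}^m$ with zeros and regard it as a residue class. By the covering bound in Lemma D.1, this class contains an element $\omega(x)$ with
$$\sum_{r=1}^d\iota_r(\omega(x))^2\le J^2\Delta^2d.\tag{A.1}$$

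For an array $x$, put $A(x)=\sum_h\prod_s\omega(x_{h,s})$. The $\nu$-th residue of $A(x)$ counts the rows whose strings all have a $1$ in position $\nu$. This count is less than $P$. Hence $x$ is clean if and only if $A(x)\in P\mathcal O$.

We show that distinct values of $A$ are separated under $\iota_1$. Let $x,x'$ be arrays with $A(x)\ne A(x')$. Let $y_r$ be $1$ plus the sum of $\iota_r(\omega(\cdot))^2$ over the at most $2kJ$ entries of the two arrays. Then
$$|\iota_r(A(x)-A(x'))|\le2J\,y_r^{k/2},$$
and the right side is at least $1$. By (A.1), the mean of the $y_r$ is at most $1+2kJ^3\Delta^2$. The AM–GM inequality gives
$$\prod_{r=1}^d2J\,y_r^{k/2}\le Y:=(2J)^d(1+2kJ^3\Delta^2)^{kd/2}=J^{O_k(m)} .$$
The norm of a nonzero algebraic integer has absolute value at least $1$. Therefore $|\iota_1(A(x)-A(x'))|\ge1/Y$.

Finally we round. Let $R$ be the least integer greater than $2YJk(J\Delta\sqrt d+1)^k$, and put $\psi(x)=\lfloor R\,\iota_1(\omega(x))\rfloor$. Since $|\iota_1(\omega(x))|\le J\Delta\sqrt d$, we have $|\psi|\le J^{O_k(m)}$. For an array with $j\le k$ columns,
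$$|R^{-j}\Psi(x)-\iota_1(A(x))|\le\frac{Jk(J\Delta\sqrt d+1)^k}{R}<\frac1{2Y}.$$
So two arrays of the same shape with the same $\Psi$ have the same $A$. They are then both clean or both not clean. ∎

**Proof of Proposition 3.2.** Let $J\ge2ck$. We fix its value in the last step. We may assume that $N$ is large, that no clause is empty, and that no clause contains a variable twice.

Put $m=\lfloor\frac12\log_2N\rfloor$. We find a map $\psi$ as in Lemma 3.1 by exhaustive search. There are $(2J^{C_km}+1)^{2^m}=2^{o(N)}$ candidates, and each is checked on $O(2^{kJm})=\mathrm{poly}(N)$ arrays. For each shape we also tabulate the values of $\Psi$ on clean arrays.

*Step 1: colors and parts.* Color the variables one at a time with $J$ colors, so that variables sharing a clause get different colors. At least $J/2$ colors are always available, and we take the least used of them. Each color class then has at most $2N/J+1$ variables.

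Cut each class into *parts* of size $\lceil N/K_0\rceil$, with at most one smaller part. There are $K\le K_0+J$ parts. Let $g(a)$ be the color of part $a$.

*Step 2: bundles and rounds.* Order the literals in each clause. The *type* of a clause is the sequence of parts containing its variables. These parts have distinct colors, and there are $O(1)$ types. Cut the clauses of each type into *bundles* of $m$ clauses, repeating a clause if necessary to fill the last bundle.

Each color is used by at most
$$c(2N/J+1)/m+O(1)\le 3cN/(Jm)$$
bundles. A bundle therefore shares a color with at most $3ckN/(Jm)$ others. Greedily partition the bundles into *rounds*, so that the bundles in one round have the same clause length and use disjoint sets of colors. This needs at most $4ck^2N/(Jm)$ rounds, and each round has at most $J$ bundles.

An assignment gives one array for each round. The string $x_{h,s}$ has a $1$ in position $\nu$ when the $s$-th literal of the $\nu$-th clause of bundle $h$ is false. This string depends only on the assignment to the $s$-th part in the type of that bundle. The formula is satisfied exactly when all these arrays are clean.

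*Step 3: residues.* All values of $\Psi$ lie in $[-X,X]$, where $X=J^{kC_km+1}$. There are at most $N$ rounds, and for $i\ge2$ the $i$-th prime is at most $i^2$. So we can give each round its own prime $\pi$ with $2X<\pi\le(2X+N)^2$. Since $\log_2N\le2m+2$, these primes have $O_k(m\log J)$ bits. Their product $\Pi$ satisfies
$$\log_2\Pi\le C'_k\,cN\,\frac{\log J}{J},\tag{A.2}$$
where $C'_k$ depends only on $k$.

Using the Chinese remainder theorem, we define integers in $[0,\Pi)$ by giving their residues modulo the prime of each round.

- For a part $a$ and an assignment $z$ to it, let $v_a(z)\equiv\psi(x_{h,s})$ if $a$ is the $s$-th part of bundle $h$ in this round. There is at most one such pair $(h,s)$. If there is none, let $v_a(z)\equiv0$.
- Let $\hat\kappa_g\equiv1$ if $g$ is the first color of a bundle in this round, and $\hat\kappa_g\equiv0$ otherwise.
- Let $\hat M_{gg'}\equiv1$ if $g'$ directly follows $g$ in a bundle of this round, and $\hat M_{gg'}\equiv0$ otherwise.

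Let $L_a$ be the set of values $v_a(z)$. Given a full assignment, put $S_g=\sum_{g(a)=g}v_a$ and $S=\operatorname{diag}(S_1,\dots,S_J)$. For $j\ge1$, define
$$t_j=\hat\kappa^{\mathsf T}(S\hat M)^{j-1}S\mathbf 1=\sum_{g_1,\dots,g_j}\hat\kappa_{g_1}S_{g_1}\hat M_{g_1g_2}S_{g_2}\cdots\hat M_{g_{j-1}g_j}S_{g_j}.$$

Consider a round with clause length $j$, prime $\pi$ and array $x$. Modulo $\pi$, the only terms of $t_j$ that can be nonzero are those in which $(g_1,\dots,g_j)$ is the color sequence of a bundle in the round. Hence
$$t_j\equiv\Psi(x)\pmod\pi.\tag{A.3}$$

*Step 4: the instances.* Put
$$W=JK\Pi^2,\qquad Q=4W^{k+1},\qquad M=\hat M/Q,\qquad \kappa=Q^{k-1}\hat\kappa .$$
We have $0\le t_j\le W^j$, and the row sums of $SM$ are at most $W/Q<1$. The equations in (3.1) say that $U=S\mathbf 1+SMU$. They have the unique solution $U=\sum_{j\ge0}(SM)^jS\mathbf 1$, for which
$$\kappa\cdot U=\sum_{j=1}^kQ^{k-j}t_j+\sum_{j>k}Q^{k-j}t_j .$$
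The second sum lies in $[0,\frac12]$. So (3.1) holds exactly when $Z$ is the integer with base-$Q$ digits $t_1,\dots,t_k$, most significant first.

Call $Z\in[0,Q^k)$ *accepting* if it passes the following test for every round. With $j$ and $\pi$ as above, the $j$-th digit of $Z$ must be congruent modulo $\pi$ to the value of $\Psi$ on some clean array of that round's shape. By (A.3), the bound $\pi>2X$ and Lemma 3.1, the integer $Z$ of an assignment is accepting if and only if the assignment satisfies the formula.

We output one instance for each accepting $Z$. Every choice of list elements comes from an assignment, so some instance is solvable if and only if the formula is satisfiable.

There are at most $Q^k=O(\Pi^{2k(k+1)})$ instances. By (A.2), this is $O(2^{\eta N})$ once $J$ is large enough in terms of $k,c,\eta$ alone. All numbers have $O(N)$ bits, and each instance is written down in time $2^{N/K_0}\mathrm{poly}(N)$. ∎

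## B Constructing the training instance

### B.1 Distributing the unknowns

**Proof of Proposition 4.1.** Introduce an unknown $u_a$ for each list. The first condition of (3.1) becomes
$$u_a\in\lambda_{g(a)}L_a,\qquad U_g=\sum_{g(a)=g}u_a .$$
A linear equation in a single $\theta_i$ is an interval equation, so we may use such equations freely.

*Case (a).* Reserve $3J$ coordinates of each $\theta_i$ for vectors $\lambda^i,P^i,U^i\in\mathbb R^J$. Place the $u_a$ in the remaining coordinates.

Impose $\lambda^i+\lambda^{i+1}=0$ for $i<w$. If $u_a$ lies in $\theta_i$, impose $u_a\in(-1)^{i-1}\lambda^i_{g(a)}L_a$. Require $P^i_g+U^i_g$ to equal the sum of the $u_a$ of color $g$ that lie in $\theta_i$. Finally, impose $U^i=0$ for $i>1$, and $\sum_iP^i=0$.

These constraints say that $u_a\in\lambda^1_{g(a)}L_a$ and $U^1_g=\sum_{g(a)=g}u_a$. The rest of (3.1) is imposed on $\lambda^1$ and $U^1$, which both lie in $\theta_1$.

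*Case (b).* Divide an initial segment of $[w]$ into consecutive *blocks*, and require the vectors in each block to sum to zero. A *prefix* is the sum of the first few vectors of a block. It equals $\theta_1+\dots+\theta_i$ for the corresponding $i$, so two prefixes differ by an interval sum. For any two prefixes $X,Y$ and any $\xi$, we can therefore impose $\xi\cdot X=\xi\cdot Y$.

For a color $g$ with $K_g$ lists, use a block of $h_g+1$ vectors, where $h_g=\max\{1,\lceil K_g/(p-1)\rceil\}$. Require the first coordinates of the first $h_g$ vectors to be $\lambda_g,-\lambda_g,\lambda_g,\dots$, by equations on adjacent pairs. Their other coordinates hold the $u_a$ of color $g$, with unused coordinates set to zero. Each list constraint now involves a single vector. Moreover, $\lambda_g$ is the first coordinate of the first prefix, and $U_g$ is the inner product of the $h_g$-th prefix with $(0,1,\dots,1)$.

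A *register* is a block of two vectors, and its content is the first of them. We store a scalar variable $z$ in a register with content $(z,z,0,\dots,0)$. By the above, $\lambda_g$ and $U_g$ can be equated with variables. So can either of the first two coordinates of any register. This gives two operations.

- To impose $z'=\mu z+\mu'$, use a new register $X$ with $X_1=z$, $X_2=z'$ and $X_2=\mu X_1+\mu'$.
- To impose $z''=z+z'$, use new registers $X,Y$ with $X_1=z$, $X_2=z'$, $Y_1=z''$, $Y_2=0$ and $X_1+X_2=Y_1+Y_2$.

With $O(J^2)$ operations we impose $\lambda=\mathbf 1+MU$ and store $\kappa\cdot U$ in a variable. The two inequalities are imposed on that variable. In all, we have used at most $K/(p-1)+O(J^2)$ vectors. ∎

### B.2 Enforcing the constraints

**Proof of Proposition 4.2.** Implicit constants may depend on $p,w,q$ and the number of constraints.

*Preparation.* Let $G(\theta)\ge0$ be the sum of the violations of all list constraints and inequalities. By Lemma D.2 and the identity $|z|=\sigma(z)+\sigma(-z)$, we can write
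$$G(\theta)=\sum_{t=1}^E\chi_t\,\sigma(\xi_t\cdot\theta_{i_t}+c_t),\qquad\chi_t\in\{-1,1\}.$$
After adding zero terms if necessary, $E=\Theta(E_0)$.

Fixing one element in each list constraint gives a linear system of constant size with $O(\beta)$-bit coefficients. If it is feasible, Cramer's rule gives a solution of magnitude $2^{O(\beta)}$. If it is not, the least possible maximum violation is the positive value of a linear program of constant size, and is at least $2^{-O(\beta)}$. We can thus choose a positive integer $B=2^{O(\beta)}$ that bounds all coefficients in $G$ and in the interval equations, and for which the following hold.

- If the system is solvable, it has a solution with all coordinates in $[-B,B]$.
- If some $\theta$ has all violations at most $1/B$, the system is solvable.

*The data.* Write an input as $(\gamma,\xi)\in\mathbb R^3\times\mathbb R^p$, and identify $\gamma$ with the polynomial $\gamma(z)=\gamma_0+\gamma_1z+\gamma_2z^2$. A scalar in the place of $\gamma$ denotes a constant polynomial. For $i\in[w]$ and $I=[i,j]$, put
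$$\gamma_i^\circ(z)=-(z-i)^2,\qquad \gamma_I(z)=(2z-2i+1)(2j+1-2z).$$
On the integers, $\gamma_i^\circ$ is $0$ at $i$ and at most $-1$ elsewhere. The polynomial $\gamma_I$ is at least $1$ on $I$ and at most $-1$ at all other integers, and $\gamma_{[i,i]}(i)=1$.

Take $F$, $\mathcal G$ and $C_0$ from Lemma D.3, and let $\mathbf e_a$ be the unit vectors of $\mathbb R^p$. The data consist of the following points.

| Kind | For each | Input | Label | Copies |
|---|---|---|---|---|
| anchor | $\gamma\in\mathcal G$ | $(\Lambda\gamma,\,0)$ | $\Lambda F(\gamma)$ | $1$ |
| guard | $a\in[p]$ and sign | $(-B,\,\pm\mathbf e_a)$ | $0$ | $1$ |
| term | $t\in[E]$ | $(T\gamma^\circ_{i_t}+\delta c_t,\ \delta\xi_t)$ | $-\chi_t$ | $1$ |
| pin | $i\in[w]$ | $(T\gamma_i^\circ,\,0)$ | $-1$ | $4E$ |
| pin | $i\in[w]$ | $(T\gamma_{[i,i]},\,0)$ | $T+1$ | $2E$ |
| link | equation $(I,\xi,y)$ | $(T\gamma_I,\,\xi)$ | $y+T\sum_{i\in I}\gamma_I(i)$ | $1$ |

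We choose the parameters in order. Put
$$\rho=(2B)^{-\lceil q\rceil},\qquad \tau_0=E+6wE,\qquad V=\tau_0+1.$$
Let $A_q$ be a constant with $|1+z|^q\le1+qz+A_qz^2$ for $|z|\le\frac12$. Choose a power of two $\delta=(2BE)^{-O(1)}$ so small that
$$\delta(p+1)B^2\le\tfrac12,\qquad A_qE\,\delta\,(p+1)^2B^4\le\rho/2 .\tag{B.1}$$
Put
$$T=(p+1)B(B+V+C_0V)+C_0V+1,\qquad \tau=\tau_0+\delta\rho/2 .$$
The integer $\Lambda=(2BE)^{O(1)}$ is chosen last, as specified below. The bounds on size and running time follow from these choices.

*A solution gives loss at most $\tau$.* Let $\theta$ be a solution with coordinates in $[-B,B]$, and take
$$f(\gamma,\xi)=\sum_{i=1}^w\sigma(\gamma(i)+\xi\cdot\theta_i).$$
The anchors, guards and links are fitted exactly. Each pin has loss $1$.

At the $t$-th term point only node $i_t$ can be active, so the loss there is $|1+\chi_t\delta\,\sigma(\xi_t\cdot\theta_{i_t}+c_t)|^q$. By (B.1), these losses sum to at most $E+q\delta G(\theta)+\delta\rho/2$. Since $G(\theta)=0$, the total loss is at most $\tau$.

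*Loss at most $\tau$ gives a solution.* Suppose that
$$f(\gamma,\xi)=\sum_{i=1}^ws_i\,\sigma(\Gamma_i\cdot\gamma+\xi\cdot\theta_i+b_i)$$
has loss at most $\tau$. Then every residual has absolute value at most $V$.

By the anchors, the network with parameters $(s_i,\Gamma_i,b_i/\Lambda)$ is within $V/\Lambda$ of $F$ on $\mathcal G$. Take $\Lambda\ge C_0V$. After reordering the nodes, Lemma D.3 gives
$$s_i=1,\qquad\|\Gamma_i-(1,i,i^2)\|_\infty\le C_0V/\Lambda,\qquad|b_i|\le C_0V .$$

Now discard the anchors and replace each $\Gamma_i$ by $(1,i,i^2)$. At each of the $O(E)$ remaining points, $\gamma$ has coefficients $O(T)$, so the output changes by $O(TV/\Lambda)$. Once this change is at most $1$, the loss changes by $O\big(E(V+1)^{q-1}TV/\Lambda\big)$. We choose $\Lambda$ large enough to make this at most $\delta\rho/2$. The modified network then has loss at most $\tau_0+\delta\rho\le V$ on the remaining points.

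All nodes have nonnegative output, so the guards give $\|\theta_i\|_\infty\le B+V+C_0V$. Consider a term, pin or link point. By the choice of $T$, a node is inactive there if the polynomial $\gamma^\circ$ or $\gamma_I$ used for that point is negative at its index. It is active if that polynomial is positive at its index.

Since $|1+z|^q\ge1+qz$ for all real $z$, the $t$-th term point has loss
$$\big|1+\chi_t\,\sigma\big(\delta(\xi_t\cdot\theta_{i_t}+c_t)+b_{i_t}\big)\big|^q\ \ge\ 1+q\delta\chi_t\,\sigma(\xi_t\cdot\theta_{i_t}+c_t)-q|b_{i_t}| .$$
The pins of node $i$ have total loss
$$4E(1+\sigma(b_i))^q+2E|1-b_i|^q\ \ge\ 6E+2qE|b_i| .$$
Adding these bounds and the losses of the links, and subtracting $\tau_0$, we obtain
$$\delta\,G(\theta)+\sum_{i=1}^w|b_i|+\sum_{(I,\xi,y)}\Big|\xi\cdot\sum_{i\in I}\theta_i-y+\sum_{i\in I}b_i\Big|^q\ \le\ \delta\rho .$$

Every summand is nonnegative. Hence $G(\theta)\le\rho\le1/B$, and each interval equation is violated by at most $\rho^{1/q}+\rho\le1/B$. By the choice of $B$, the system is solvable. ∎

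## C The lower bound on the exponent

We use the sparsification lemma in the following form (Impagliazzo et al., 2001; Calabro et al., 2006). For all $k$ and $\eta>0$ there is a $c$ such that a $k$-CNF formula on $N$ variables can be rewritten, in time $2^{\eta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\eta N}$ $k$-CNF formulas on the same variables. In each of them, every variable occurs in at most $c$ clauses.

**Proof of Theorem 2.1.** We may assume $\epsilon<1$. By SETH, choose $k$ such that $k$-SAT cannot be decided in time $O(2^{(1-\epsilon/2)N})$. Put $\eta=\epsilon/10$. Take $c$ from the sparsification lemma, $J$ from Proposition 3.2, and $w_J$ from Proposition 4.1. All of these depend only on $\epsilon$.

Fix $n\ge5$ and $w$ with $nw\ge C$, and put
$$p=n-3,\qquad K_0=\lceil(1-\eta)(n-4)w\rceil .$$
Since $(n-4)w\ge C/5$, a large enough $C$ ensures that $1/K_0\le\eta$ and
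$$K_0+J\le(1-\eta/2)(n-4)w .$$
If $w\ge2w_J/\eta$, case (b) of Proposition 4.1 accommodates $K_0+J$ lists.Otherwise $n\ge C\eta/(2w_J)$. A large enough $C$ then gives $3J\le\eta(n-4)/2$, and case (a) accommodates them.

Suppose that $e_q(n,w)<(1-\epsilon)(n-4)w$. Given a $k$-CNF formula, apply sparsification and then Propositions 3.2, 4.1 and 4.2, with $E_0=2^{\lceil N/K_0\rceil}$. In time $2^{(3\eta+o(1))N}$ this produces $O(2^{2\eta N})$ training instances of dimension $n$ and width $w$. The formula is satisfiable if and only if one of them has answer yes.

Each instance has $D=\Theta(2^{N/K_0})$ points and numbers of $O(N)=O(\log D)$ bits. By our supposition it can be decided in time
$$2^{N(1-\epsilon)/(1-\eta)}\,\mathrm{poly}(N)\le2^{(1-\epsilon+\eta)N}\,\mathrm{poly}(N).$$
The total time is $2^{(1-\epsilon+3\eta+o(1))N}=O(2^{(1-\epsilon/2)N})$. This contradicts the choice of $k$. ∎

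## D Auxiliary Lemmas

The first lemma collects two known facts. We indicate how they follow from the standard theorems.

**Lemma D.1.** *There is a constant $\Delta$ such that, for every $d\in\{2,4,8,\dots\}$, some totally real number field of degree $d$ has discriminant at most $\Delta^d$ and has the prime $2$ completely split. Under its real embeddings, its ring of integers is a lattice in $\mathbb R^d$ with covering radius at most $\Delta\sqrt d/2$.*

**Proof.** We use the Golod–Shafarevich criterion with prescribed splitting (Golod & Shafarevich, 1964; see Tsfasman & Vlăduţ, 2002). Let $\Sigma$ be a finite set of places of a number field, containing the infinite ones. If the $2$-rank of the $\Sigma$-class group is at least $2+2\sqrt{|\Sigma|+1}$, then the maximal unramified pro-$2$ extension in which $\Sigma$ splits completely is infinite.

Apply this to $\mathbb Q(\sqrt r)$, where $r$ is a product of twelve distinct primes congruent to $1$ modulo $8$. The prime $2$ splits in this field. Let $\Sigma$ consist of the four places above $2$ and $\infty$. By genus theory the class group has $2$-rank at least $10$, so the $\Sigma$-class group has $2$-rank at least $8>2+2\sqrt5$.

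An infinite pro-$2$ group has open subgroups of every index that is a power of two. Unramified extensions preserve the root discriminant. This gives the required fields, with $\Delta=\sqrt r$.

The covering bound is due to Bayer-Fluckiger (2006), and can also be seen as follows. The dual lattice is the inverse different, whose nonzero elements have norm at least $\Delta^{-d}$ in absolute value. By AM–GM, they have Euclidean length at least $\sqrt d/\Delta$. The transference theorem of Banaszczyk (1993) says that the covering radius of a lattice, times the length of a shortest nonzero dual vector, is at most $d/2$. ∎

**Lemma D.2.** *For $L=\{v_1<\dots<v_m\}$ and all $u,\lambda\in\mathbb R$,*
$$\operatorname{dist}(u,\lambda L)=\sum_{j=1}^m|u-\lambda v_j|-\sum_{j=1}^{m-1}\Big|u-\lambda\frac{v_j+v_{j+1}}2\Big|-\frac{v_m-v_1}2\,|\lambda| .$$

**Proof.** For $\lambda=0$, both sides equal $|u|$. Otherwise, as functions of $u$, both sides have slope jumps of $+2$ at the points of $\lambda L$ and $-2$ at the midpoints between consecutive points, and no others. Both equal $u-\max(\lambda L)$ for large $u$. ∎

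**Lemma D.3.** *Let $F(\gamma)=\sum_{i=1}^w\sigma(\gamma(i))$, where $\gamma(i)=\gamma_0+\gamma_1i+\gamma_2i^2$. There are a finite set $\mathcal G\subset\mathbb Q^3$ and a positive integer $C_0$, depending only on $w$, with the following property. Suppose that $\sum_{i=1}^ws_i\sigma(\Gamma_i\cdot\gamma+b_i)$, with $s_i\in\{-1,1\}$, is within $\zeta\le1/C_0$ of $F$ on $\mathcal G$. Then, after reordering the nodes,*
$$s_i=1,\qquad\|\Gamma_i-(1,i,i^2)\|_\infty\le C_0\zeta,\qquad|b_i|\le C_0\zeta .$$

**Proof.** We first treat $\zeta=0$. Call a parameter tuple *standard* if, up to order, it has $s_i=1$, $\Gamma_i=(1,i,i^2)$ and $b_i=0$. Enumerate $\mathbb Q^3$. Suppose, for a contradiction, that for every $m$ some nonstandard network $f_m$ agrees with $F$ on the first $m$ points.

Pass to a subsequence on which the signs are constant and each $(\Gamma_i,b_i)$ is either always zero or converges after normalization to unit length. The limits define at most $w$ planes. On a closed ball that misses these planes, $f_m$ is affine for large $m$. Since $f_m$ eventually agrees with $F$ at each rational point, $F$ is affine on that ball, and $f_m=F$ there for large $m$.

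The function $F$ bends along the $w$ distinct planes $\gamma(i)=0$. These must therefore be exactly the limit planes. Order the nodes accordingly.

Near a point that lies on the $i$-th plane and on no other, take a small ball on each side of that plane. For large $m$, only node $i$ changes its state between the two balls. Subtracting the two affine functions gives
$$s_i\,\varepsilon_i\,(\Gamma_i\cdot\gamma+b_i)=\gamma(i)\quad\text{for all }\gamma,$$
where $\varepsilon_i$ is the sign of $\Gamma_i\cdot\gamma+b_i$ on the ball with $\gamma(i)>0$. Evaluating on that ball shows that $s_i=1$. So node $i$ is $\sigma(\varepsilon_i\gamma(i))$. As $F(-1,0,0)=0$, every $\varepsilon_i$ equals $1$ for large $m$. Thus $f_m$ is standard, a contradiction. Hence there is a finite $\mathcal G$ that only the standard tuples fit exactly.

Now let $\zeta$ be arbitrary. Fix the signs $s_i$, and fix a weak sign for $\Gamma_i\cdot\gamma+b_i$ for each $i$ and each $\gamma\in\mathcal G$. This covers the parameter space by finitely many polyhedra, on each of which the errors on $\mathcal G$ are affine functions of the parameters.

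On a nonempty polyhedron that contains no exact fit, the least maximum error is positive, because a linear program attains its finite infimum. We take $1/C_0$ smaller than all these values.

On the remaining polyhedra we use the bound of Hoffman (1952): the distance to the solution set of a feasible linear system is at most a constant times the largest violation. The parameters are therefore within $O(\zeta)$ of an exact fit, and every exact fit is standard. Increasing $C_0$ completes the proof. ∎
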